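# Uniform Convergence Bounds for the Basic MDR Algorithm on Pencils with Real Eigenvalues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unshifted MDR algorithm for $Ax=\lambda Dx$ is studied in exact arithmetic. Here $A$ is real and $D$ is a nonnegative diagonal matrix whose zero entries come first. We assume that the finite eigenvalues, and the eigenvalues of the block of $A$ belonging to the zeros of $D$, are real and nonzero. In each of these two lists, numbers of opposite sign are assumed to differ in modulus by a factor of at least $e^\gamma$, where $0<\gamma\le1$. For Hessenberg $A$, the total rotation over all steps is then at most $n^c\gamma^{-1}\log(2/\gamma)$, with $c$ absolute. The bound does not depend on eigenvectors, Jordan structure, or gaps between eigenvalues of equal sign. For full matrices, a bound in terms of the eigenvalues alone exists if and only if no two products of equally many members of one list are negatives of each other. Even for positive eigenvalues, such a bound cannot be polynomial in $n$.

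## 1. INTRODUCTION

Consider the eigenvalue problem

$$Ax=\lambda Dx,\qquad D=\operatorname{diag}(0,\dots,0,d_{k+1},\dots,d_n),\tag{1.1}$$

where $A$ is a real $n\times n$ matrix, $n\ge2$, and $d_{k+1},\dots,d_n>0$. The basic MDR algorithm of Bunse-Gerstner [2] starts from $A_1=A$, $D_1=D$ and forms

$$A_{i+1}=M_i^TA_iM_i,\qquad D_{i+1}=M_i^TD_iM_i,$$

where $M_i^TA_i$ is upper triangular and $D_{i+1}$ is diagonal. For $D=I$ it is the unshifted QR algorithm.

Let $\alpha_1,\dots,\alpha_k$ be the eigenvalues of the leading $k\times k$ block of $A$, and let $\lambda_{k+1},\dots,\lambda_n$ be the finite eigenvalues of (1.1). The convergence theorem [2, Theorem 4.3] does not require symmetry. It assumes that each list has distinct nonzero moduli, and hence is real, and that the leading principal minors of two inverse eigenvector matrices are nonzero. It concludes that the $A_i$ tend to triangular form and reveal the eigenvalues. It gives no bound on the number of steps.

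The asymptotic behavior of such iterations is well understood. Wilkinson [11, Chapter 8] treats vanishing minors, and Parlett [6] gives necessary and sufficient conditions for convergence of the basic QR algorithm on Hessenberg matrices. Watkins and Elsner [9, 10] obtain rates for general decomposition algorithms, and Zhao [12] finds the asymptotic size of individual entries. These rates involve ratios of neighboring eigenvalues, and their constants involve the eigenvectors. They do not limit the length of the transient phase for a highly nonnormal matrix. For the shifted QR algorithm, Banks, Garza-Vargas, and Srivastava [1] prove global bounds, using shifts whose degree depends on the condition of the eigenvectors.

In this paper the whole course of the basic algorithm is bounded in terms of the eigenvalues alone. Define the *sign gap* of a list of nonzero real numbers by

$$\gamma=\min\Big(\{1\}\cup\big\{\,\big|\log|\mu/\mu'|\big| : \mu,\mu'\text{ in the list},\ \mu\mu'<0\big\}\Big).$$

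For each $p$, the products of $p$ members with distinct indices form a new list. The smallest sign gap of these lists is the *product sign gap* $\gamma_*$. For (1.1) we take the smaller of the values for the $\alpha$'s and the $\lambda$'s. The hypotheses of [2] imply $\gamma>0$, and $\gamma=\gamma_*=1$ if all eigenvalues are positive.

Progress is measured by angles $\theta_p^{(i)}$, defined in Section 2, which bound the relative size of the subdiagonal part of column $p$ of the scaled $i$th iterate. Suppose both lists are real and nonzero, $\gamma>0$, and $A$ is upper Hessenberg. We prove

$$\sum_{i=1}^\infty\sum_{p=1}^{n-1}\theta_p^{(i)}\le \frac{n^c}{\gamma}\log\frac2\gamma\tag{1.2}$$

with an absolute constant $c$. Thus all but $n^c(\gamma\varepsilon)^{-1}\log(2/\gamma)$ scaled iterates are triangular to columnwise accuracy $\varepsilon$. Multiple eigenvalues, Jordan blocks, and arbitrary nonnormality are allowed. The dependence of (1.2) on $\gamma$ is optimal up to the logarithm. The exponent $c$ given by the proof is large, and we do not optimize it. We know of no earlier bound of the form (1.2) for nonsymmetric matrices, even when $D=I$.

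Full matrices behave differently. For them the sum in (1.2) is bounded in terms of the eigenvalues if and only if $\gamma_*>0$. For example, the sum is bounded on Hessenberg matrices with eigenvalues $6,-3,2,1$, but unbounded on full matrices with these eigenvalues.

Section 2 reduces the question to the motion of subspaces. Section 3 shows that Wronskians of real exponential polynomials behave like single exponentials away from polynomially many points. Section 4 uses this to determine the signs of their discrete analogues when the eigenvalues have both signs. The convergence theorem is proved in Section 5, and Section 6 gives the lower bounds.

## 2. INITIAL REDUCTION

All norms are Euclidean or spectral, and $E_p=\operatorname{span}(e_1,\dots,e_p)$. The angle between two subspaces of equal dimension means their largest principal angle, which is a metric.

We recall the construction of $M_i^T$ from [2, Section 3]. Subdiagonal entries are annihilated column by column. Suppose $b\ne0$ is to be annihilated against the pivot $a$, and the rows of $a$ and $b$ carry the diagonal weights $d$ and $d'$. If $a=0$, the rows are interchanged. If $a\neq0$ and $d=d'=0$, a Givens rotation is used. Otherwise the rows of the $2\times2$ transformation are the unit vectors in the directions

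$$(d'a,\ db)\quad\text{and}\quad(-b,\ a).\tag{2.1}$$

The new weights lie between $d$ and $d'$. Signs of rows will be immaterial.

Partition all matrices after index $k$, and assume that $A$ and $A_{11}$ are nonsingular. The first part of the proof of [2, Theorem 4.3] uses only the nonsingularity of $A_{11}$ and shows the following. Each $D_i$ has the form $0\oplus\tilde D_i$ with $\tilde D_i$ positive definite. Each $M_i$ is block upper triangular with orthogonal leading block. For $i\ge2$, $A_i$ is block upper triangular and $M_i$ is block diagonal.

Let $\hat A_i$ be the Schur complement of $A_{11}^{(i)}$ in $A_i$, which is just the trailing block when $i\geq2$. Define the scaled iterate and its angles by

$$C_i=A_{11}^{(i)}\oplus\tilde D_i^{-1/2}\hat A_i\tilde D_i^{-1/2},\qquad \theta_p^{(i)}=\angle(E_p,C_iE_p).$$

The two blocks of $C=C_1$ have the eigenvalues $\alpha_s$ and $\lambda_s$, respectively. They are Hessenberg matrices if $A$ is. By the definition of the angle,

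$$\operatorname{dist}(C_ix,E_p)\le\theta_p^{(i)}\|C_ix\|\qquad(x\in E_p).\tag{2.2}$$

The next lemma is a form of [2, Lemma 4.2].

**LEMMA 2.1.** *Up to signs, the $C_i$ are the basic QR iterates of $C$, and*

$$\theta_p^{(i+1)}=\angle(C^iE_p,\,C^{i+1}E_p)\qquad(i\ge0).\tag{2.3}$$

*Proof.* Write $M=M_i$. The triangular matrix $M^TA_i$ has the diagonal blocks $M_{11}^TA_{11}^{(i)}$ and $M_{22}^T\hat A_i$. The matrix $Q_i=M_{11}\oplus\tilde D_i^{1/2}M_{22}\tilde D_{i+1}^{-1/2}$ is orthogonal, $Q_i^TC_i$ is upper triangular, and $C_{i+1}=Q_i^TC_iQ_i$. Hence $Q_1\cdots Q_iE_p=C^iE_p$, which gives (2.3). ∎

## 3. WRONSKIANS

From now on $1\le p<n$. The letter $P$ denotes a positive number, not the same at each occurrence, that is bounded by a fixed power of $n$.

Let $\nu_1\le\dots\le\nu_n$ be real, and put $g_m=\nu_{m+1}-\nu_m$. Let $f_1,\dots,f_p$ be linearly independent real solutions of

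$$(\partial-\nu_1)\cdots(\partial-\nu_n)f=0,\qquad \partial=d/dt,\tag{3.1}$$

and let $F$ be their Wronskian. The real zeros of such Wronskians are the subject of the Grassmann convexity conjecture of B. and M. Shapiro; see [8], where an exponential bound is proved. To handle eigenvalues of both signs we need estimates in a complex neighborhood of the real axis.

Let $Y(t)$ be the $n\times p$ matrix with $(j,a)$ entry $(\partial-\nu_1)\cdots(\partial-\nu_{j-1})f_a(t)$. Then $Y'=(\Lambda+Z)Y$, where $\Lambda=\operatorname{diag}(\nu_j)$ and $Z$ has ones on the superdiagonal and zeros elsewhere. For a $p$-subset $S$ of $\{1,\dots,n\}$ let $\pi_S(t)$ be the minor of $Y(t)$ with rows $S$, and put

$$\nu_S=\sum_{j\in S}\nu_j,\qquad a_m(S)=\#\{j\in S:j>m\},\qquad l(S)=\sum_{j\in S}j-\frac{p(p+1)}2.$$

Then $F=\pi_{S_0}$ for $S_0=\{1,\dots,p\}$. Also $\nu_S=p\nu_1+\sum_m g_ma_m(S)$ and $0\le l(S)\le n^2/4$.

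### An Expansion

**LEMMA 3.1.** *For real $t$ and complex $z$,*

$$F(t+z)=\sum_Sq_S(t,z)\psi_S(z),\qquad q_S(t,z)=\pi_S(t)z^{l(S)}e^{\nu_Sz}.\tag{3.2}$$

*The $\psi_S$ are entire, they are positive and nonincreasing on $(0,\infty)$, and $\psi_{S_0}=1$. For $u=\operatorname{Re}z>0$ and all $S,T$,*

$$\big(1-l(S)|\operatorname{Im}z|/u\big)\psi_S(u)\le|\psi_S(z)|\le\psi_S(u),\tag{3.3}$$

$$\psi_S(u)\le\psi_T(u)\prod_m(2+g_mu)^{n^2|a_m(S)-a_m(T)|}.\tag{3.4}$$

*Proof.* A *move* $(b,m)$ replaces the $b$th element $m$ of a subset by $m+1$, provided that this index is free. We have $\pi_S'=\nu_S\pi_S+\sum\pi_T$, summed over the $T$ obtained from $S$ by one move.

Every chain from $S_0$ to $S=\{s_1<\dots<s_p\}$ consists of the $l(S)$ moves $(b,m)$ with $b\le m<s_b$. An ordering of these moves is a chain exactly when $(b,m)$ precedes $(b,m+1)$ and $(b+1,m+1)$ precedes $(b,m)$, whenever both moves occur. Let $O_S\subset[0,1]^{l(S)}$ be the polytope of vectors $(\xi_{b,m})$ that respect this order.

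Repeated variation of constants gives one integral over a simplex for each chain, and these simplices tile $O_S$. Thus (3.2) holds with

$$\psi_S(z)=\int_{O_S}\exp\Big(-z\sum g_m\xi_{b,m}\Big)\,d\xi .$$

Since $\eta O_S\subset O_S$ for $0<\eta\le1$, the function $u^{l(S)}\psi_S(u)$ is nondecreasing. Hence $|\psi_S'(z)|\le-\psi_S'(u)\le l(S)\psi_S(u)/u$, and (3.3) follows.

Let $T$ arise from $S$ by one move $(b,m)$. Dropping the new variable shows $\psi_T(u)\le\psi_S(u)$. For the other direction put $\eta=1/(2+2g_mu)$. Restrict the old variables to $\eta O_S$ and the new one to $[\eta,2\eta]$. This gives

$$\psi_T(u)\ge e^{-1}\eta^{l(T)}\psi_S(\eta u)\ge(2+g_mu)^{-n^2}\psi_S(u).$$

For general $S,T$, apply these two inequalities along chains that start from the elementwise minimum of $S$ and $T$. This proves (3.4). ∎

### Dominant Terms

For $v\in\mathbb R^n$ write $v_{\le m}$ and $v_{>m}$ for its first $m$ and last $n-m$ components. For a $p$-dimensional subspace $V$ define

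$$\sigma_{m,j}(V)=\tan\varphi_{m,j}(V)=\max_{L\subset V,\ \dim L=j}\ \min_{0\ne v\in L}\frac{\|v_{>m}\|}{\|v_{\le m}\|}\in[0,\infty].$$

The numbers $\sin\varphi_{m,j}$ are the singular values, padded with zeros, of the last $n-m$ rows of an orthonormal basis of $V$. If $q=(q_S)$ is the vector of maximal minors of any basis of $V$, the Cauchy–Binet formula gives

$$\sum_Sq_S^2x^{a_m(S)}=\|q\|^2\prod_{j=1}^p(\cos^2\varphi_{m,j}+x\sin^2\varphi_{m,j}).\tag{3.5}$$

For $u>0$ let $\Delta_u=\operatorname{diag}(1,u,\dots,u^{n-1})$, and let $V(t,u)$ be the range of $\Delta_ue^{u\Lambda}Y(t)$. The minors of this matrix are proportional to the $q_S(t,u)$. The definition of $\sigma_{m,j}$ shows that

$$\sigma_{m,j}(V(t,u'))\ge\frac{u'}{u}e^{g_m(u'-u)}\sigma_{m,j}(V(t,u))\qquad(u'\ge u).\tag{3.6}$$

Put $L_m(u)=4n^3\log(2+g_mu)$. We call $m$ *settled with value $a$* at $(t,u)$ if $a$ of the numbers $\sigma_{m,j}(V(t,u))$ are at least $e^{L_m(u)}$ and the others are at most $e^{-L_m(u)}$. The pair $(t,u)$ is *good* if every $m$ is settled. A set $T$ is *dominant* at $(t,u)$ if it maximizes $|q_T(t,u)|$. Fix $B=O(n^3\log n)$ such that

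$$12n^3\log(2+x)\le\max\{B,x\}\qquad(x\ge0).$$

**LEMMA 3.2.**

(1) *If each $m$ in a set $\mathcal M$ is settled at $(t,u)$ with value $a_m$, then*

$$|q_S|\le2^{n/2}\|q\|\prod_{m\in\mathcal M}(2+g_mu)^{-4n^2|a_m(S)-a_m|},\tag{3.7}$$

*and every dominant $T$ has $a_m(T)=a_m$ for $m\in\mathcal M$.*

(2) *If $(t,u)$ is good and $T$ is dominant, then $|F(t+z)|\ge\frac12|q_T(t,u)|\psi_T(u)>0$ whenever $\operatorname{Re}z=u$ and $|\operatorname{Im}z|\le u/n^2$.*

(3) *For fixed $t$, the numbers $\log u$ for which $(t,u)$ is not good lie in fewer than $n^2$ intervals of length $2B$.*

*Proof.* (1) Inserting $x=e^{\pm2L_m(u)}$ in (3.5) gives

$$|q_S|\le2^{n/2}\|q\|e^{-L_m(u)|a_m(S)-a_m|}.$$

The geometric mean of these fewer than $n$ inequalities implies (3.7). A dominant $T$ has $|q_T|\ge2^{-n/2}\|q\|$, which forces $a_m(T)=a_m$.

(2) The numbers $a_m(S)$ determine $S$. By (3.4) and (3.7),

$$\sum_{S\ne T}|q_S|\psi_S(u)\le2^{2n-3n^2}|q_T|\psi_T(u).$$

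By (3.3), passing from $u$ to $z$ multiplies the modulus of each term in (3.2) by a factor between $3/4$ and $2$. The assertion follows.

(3) A function $u\mapsto\sigma_{m,j}(V(t,u))$ is identically $0$, is identically $\infty$, or takes the value $1$ at a unique $u_0$. In the last case (3.6) gives

$$|\log\sigma_{m,j}|\ge|\log(u/u_0)|+g_m|u-u_0|.$$

If $|\log(u/u_0)|\ge B$, this is at least $B+g_mu/2\ge L_m(u)$. ∎

### Change of the Base Point

The upper triangular matrix $H(u)=\Delta_ue^{u(\Lambda+Z)}e^{-u\Lambda}\Delta_u^{-1}$ satisfies

$$\Delta_uY(t+u)=H(u)\,\Delta_ue^{u\Lambda}Y(t).\tag{3.8}$$

For $j\le j'$, the $(j,j')$ entry of $e^{\pm u(\Lambda+Z)}$ is $(\pm u)^{j'-j}/(j'-j)!$ times an average of $e^{\pm u\nu}$ over $\nu\in[\nu_j,\nu_{j'}]$. Therefore $H(u)$ and $H(u)^{-1}$ are bounded entrywise in modulus by $e^Z$, and both have norm at most $e$. Taking minors in (3.8), we obtain

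$$\|q(t',u')\|\ge e^{-2n}(u'/u)^{n^2}\|q(t,u)\|\qquad\text{if } t'+u'=t+u,\quad 0<u'\le u.\tag{3.9}$$

**LEMMA 3.3.** *There are numbers $\tau_{m,j}\in[-\infty,\infty]$, for $g_m>0$ and $1\le j\le p$, with the following property. If $[t,t+2u]$ contains none of them and $g_mu\ge B$, then $m$ is settled at $(t,u)$ with value $\#\{j:\tau_{m,j}<t\}$.*

*Proof.* Put $g=g_m$ and $r=8/g$. Let $V_m(x)$ be the range of $\Delta_rY(x)$. Its vectors evolve by $v'=(\Lambda+Z/r)v$. For $\rho=\|v_{>m}\|/\|v_{\le m}\|$ this gives

$$(\log\rho)'\ge g-(2+\rho)/r\ge g/2\qquad\text{while } 0<\rho\le2.$$

Also, $v_{>m}$ vanishes identically or nowhere. Thus the inequality $\rho\ge1$ persists forward in time, while $\rho(x)\le1$ implies $\rho(x-u)\le e^{-gu/2}$. The max–min definition transfers both statements to $\sigma_{m,j}(V_m(x))$. Define

$$\tau_{m,j}=\inf\{x:\sigma_{m,j}(V_m(x))\ge1\}.$$

By (3.8), $V(t,u)=H(u)^{-1}\Delta_{u/r}V_m(t+u)$. A nonsingular upper triangular matrix changes $\|v_{>m}\|/\|v\|$, and hence $\sin\varphi_{m,j}$, by a factor of at most its condition number. For $gu\ge B\geq16$, the condition number here is at most $\kappa=(gu)^n$. The same bound $\kappa$ applies with $u/2$ in place of $u$.

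If $\tau_{m,j}>t+2u$, we get $\sin\varphi_{m,j}(V(t,u))\le\kappa e^{-gu/2}$. If $\tau_{m,j}<t$, we get $\sigma_{m,j}(V(t,u/2))\ge1/(2\kappa)$, and then (3.6) gives $\sigma_{m,j}(V(t,u))\ge e^{gu/2}/(2\kappa)$. The choice of $B$ ensures $gu/2\ge L_m(u)+\log(2\kappa)$, which completes the proof. ∎

The finite $\tau_{m,j}$ will be called *special points*. There are fewer than $n^2$ of them.

**LEMMA 3.4.** *Suppose $[x-2h,x+4h]$ contains no special point, where $h>0$. Put*

$$t=x-2h,\qquad a_m=\#\{j:\sigma_{m,j}(V(t,h))>1\},\qquad\bar\nu=p\nu_1+\sum_mg_ma_m.$$

*Then for some $x_1\in[x,x+h/8]$,*

$$|e^{-\bar\nu(z-x_1)}F(z)|\le e^P|F(x_1)|\qquad(|z-x|\le h).\tag{3.10}$$

*Consequently $F$ has at most $P$ zeros in $|z-x|\le h/8$. If it has none in $|z-x|\le h$, then $|F'/F-\bar\nu|\le P/h$ in $|z-x|\le h/2$.*

*Proof.* Call $m$ large if $g_mh\ge B$. By Lemma 3.3, every large $m$ is settled with value $a_m$ at $(t,u)$ for all $u\in[h,3h]$. By Lemma 3.2(1), a set $S$ that is dominant at such a pair satisfies

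$$|\nu_S-\bar\nu|\,h\le n^2B.\tag{3.11}$$

By Lemma 3.2(3) there is a good pair $(x,u')$ with $e^{-2n^2B}h/8\le u'\le h/8$. Put $x_1=x+u'$ and $u_1=x_1-t$. Let $T$ be dominant at $(t,u_1)$, and put $N=\|q(t,u_1)\|\psi_T(h)$.

Let $|z-x|\le h$ and $u=\operatorname{Re}z-t$. For every $S$, (3.4) and (3.7) give

$$|q_S(t,u)|\psi_S(u)\le2^{n/2}(2+3B)^{n^4}\|q(t,u)\|\psi_T(h).$$

For $S$ dominant at $(t,u)$, combine (3.11) with the identity

$$q_S(t,u)=q_S(t,u_1)(u/u_1)^{l(S)}e^{\nu_S(u-u_1)}.$$

This gives $\|q(t,u)\|\le e^{P+\bar\nu(u-u_1)}\|q(t,u_1)\|$. Since $|z-t|\le3u$, it follows from (3.2) and (3.3) that the left side of (3.10) is at most $e^PN$.

Now let $T'$ be dominant at $(x,u')$. If $g_mu'\ge B$, then $m$ is large, and Lemma 3.3 gives $a_m(T')=a_m=a_m(T)$. By (3.4),

$$\psi_T(h)\le\psi_T(u')\le(2+B)^{n^4}\psi_{T'}(u').$$

Lemma 3.2(2) and (3.9) therefore give $|F(x_1)|\ge e^{-P}N$. This proves (3.10). The two consequences follow from Jensen's formula and the Borel–Carathéodory inequality on the disc $|z-x_1|\le7h/8$. ∎

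### Discs without Zeros

Let $F_j$ be the Wronskian of $f_1,\dots,f_j$, with $F_0=1$, and put $w_j=F_j/F_{j-1}$.

**THEOREM 3.5.** *There is an absolute constant $c_1$ such that, with $P_1=n^{c_1}$, some set $\mathcal E\subset\mathbb R$ of at most $P_1$ points has the following properties. Let $x$ be real and $0<d\le\operatorname{dist}(x,\mathcal E)$.*

(1) *On the disc $|z-x|\le d/P_1$ the functions $F_1,\dots,F_p$ have no zeros, and*

$$|w_j'/w_j-\omega_j|\le P_1/d$$

*for certain constants $\omega_j\in[\nu_1,\nu_n]$.*

(2) *If also $\nu_n-\nu_1\le n$ and $d\ge P_1$, then $|F_j(x)|$ is at least $e^{-P_1}$ times the volume spanned by the first $j$ columns of $Y(x)$.*

*Proof.* Let $\Sigma$ consist of $0$ and the special points of all the systems $f_1,\dots,f_j$. We first show that each $F_j$ has at most $P$ distinct zeros in

$$\Omega=\{z:|\operatorname{Im}z|\le\operatorname{dist}(\operatorname{Re}z,\Sigma)/(100n^2)\}.$$

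Let $z\in\Omega\setminus\Sigma$ be a zero, and write $\operatorname{Re}z=\tau\pm u$ with $\tau$ a nearest point of $\Sigma$. For the plus sign, Lemma 3.2(2),(3) confines $\log u$ to fewer than $n^2$ intervals of length $2B$. For the minus sign, apply the same lemma to the functions $f_a(-t)$, which solve an equation of the form (3.1).

Choose centers $x=\tau\pm u$, with $u$ running through these ranges in geometric progression with ratio $1+1/200$. The zeros are then covered by $P$ discs of the form $|z-x|\le\operatorname{dist}(x,\Sigma)/40$. Each disc contains at most $P$ zeros, by Lemma 3.4 with $h=\operatorname{dist}(x,\Sigma)/5$.

Let $\mathcal E$ consist of $\Sigma$ and the real parts of all these zeros. For $x,d$ as in the theorem put $h=d/(200n^2)$. The disc $|z-x|\le h$ lies in $\Omega$ and contains no zero. Lemma 3.4 gives $|F_j'/F_j-\bar\nu_j|\le P/d$ on the disc of half this radius. Put $\omega_j=\bar\nu_j-\bar\nu_{j-1}$, with $\bar\nu_0=0$.

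The number $a_m$ in Lemma 3.4 is the positive index of the form $\|v_{>m}\|^2-\|v_{\le m}\|^2$ on $V(t,h)$. It grows by $0$ or $1$ when one function is added. Hence $\omega_j\in[\nu_1,\nu_n]$, and (1) follows.

For (2), choose a good pair $(x,u)$ for $f_1,\dots,f_j$ with $e^{-2n^2B}\le u\le1$. Comparison with $S_0$ in (3.4) gives $\psi_T(u)\ge(2+n)^{-n^4}$ for all $T$. Thus Lemma 3.2(2) yields

$$|F_j(x+u)|\ge e^{-P+j\nu_1u}\|\pi(x)\|,$$

where $\|\pi(x)\|$ is the volume in question. By (1), $|F_j(x+u)|\le e^{j(\nu_n+1)u}|F_j(x)|$. Enlarging $c_1$ completes the proof. ∎

## 4. CASORATIANS

Let $\mu_1,\dots,\mu_n$ be nonzero real numbers, ordered by increasing modulus, with sign gap at least $\gamma\in(0,1]$. Put $\nu_j=\log|\mu_j|$. Call $m$ a *cut* if $\nu_{m+1}-\nu_m\ge\gamma$. The cuts divide the indices into *clusters*. In a cluster $c$ the $\mu_j$ have a common sign $s_c$. The exponents of the cluster exceed their minimum $\nu^c$ by at most $(n-1)\gamma$.

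Let $U$ be the space of real sequences satisfying the recurrence with characteristic roots $\mu_1,\dots,\mu_n$. Every $f\in U$ has a unique representation

$$f(i)=\sum_cs_c^{\,i}f^c(i),$$

where $f^c$ solves the equation (3.1) formed with the exponents of $c$.

Put $r=4/\gamma$. For each cluster, form the column that the matrix $\Delta_rY(t)$ of that cluster assigns to $f^c$, and let $\|f^c\|_t$ be its norm. This column evolves by $v'=(\Lambda_c+Z/r)v$, where $\Lambda_c$ contains the exponents of the cluster. Hence

$$|e^{-\nu^cz}f^c(t+z)|\le e^{n\gamma|z|}\|f^c\|_t\qquad(z\in\mathbb C).\tag{4.1}$$

Moreover, if $f^c\neq0$, the logarithmic derivative of $\|f^c\|_t$ lies within $\gamma/4$ of the interval spanned by the exponents of $c$.

Stack these columns into a vector $v(f,t)\in\mathbb R^n$. At every cut $m$, the ratio $\|v_{>m}\|/\|v_{\le m}\|$ grows with $t$ at logarithmic rate at least $\gamma/2$, unless it is identically $0$ or $\infty$.

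Let $W\subset U$ have dimension $p$. For a cut $m$ put $\sigma_{m,j}(t)=\sigma_{m,j}(v(W,t))$. This function is identically $0$, is identically $\infty$, or grows at logarithmic rate at least $\gamma/2$. In the last case it equals $1$ at a unique *switching time*. Put $a_m(t)=\#\{j:\sigma_{m,j}(t)>1\}$, with $a_0=p$ and $a_n=0$. For the cluster $c=\{m'+1,\dots,m\}$ let

$$p_c(t)=a_{m'}(t)-a_m(t)\ge0,\qquad\text{and put}\qquad s(t)=\prod_cs_c^{\,p_c(t)}.$$

The Casoratian of a basis $f_1,\dots,f_p$ of $W$ is $K(i)=\det[f_a(i+b-1)]_{a,b=1}^p$.

**THEOREM 4.1.** *The inequality $s(i)K(i)K(i+1)>0$ holds for all but at most $P\gamma^{-1}\log(2/\gamma)$ integers $i\ge0$.*

*Proof.* Put

$$R=10n^2/\gamma,\qquad d=n^{c_2}\gamma^{-1}\log(2/\gamma),\qquad\delta=e^{-\gamma(d-n)/2}.$$

Here $c_2$ is a sufficiently large absolute constant. The numbers $P$ below do not depend on it. There are fewer than $n^2$ switching times. It therefore suffices to show that a finite interval $[t_0,t_1]$ with no switching time in its interior contains at most $Pd$ exceptions. We may assume $t_1-t_0\ge2d$. The numbers $a_m$ and $p_c$ are constant in the interior.

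*Step 1: Splitting $W$.* For each cut $m$ there is a subspace $W_m^+\subset W$ of dimension $a_m$ on which $\|v_{\le m}\|\le\|v_{>m}\|$ at time $t_0$. There is also a subspace $W_m^-$ of dimension $p-a_m$ on which the reverse inequality holds at time $t_1$. Put $W_0^+=W_n^-=W$.

For $c=\{m'+1,\dots,m\}$ choose a subspace $W_c\subset W_{m'}^+\cap W_m^-$ of dimension $p_c$. Let $f\in W_c$, and let $t$ have distance at least $d-n$ from both ends of the interval. The parts of $v(f,t)$ below and above the cluster then each have norm at most $\delta\|v(f,t)\|$. As $\delta\le1/2$,

$$\sum_{c'\ne c}\|f^{c'}\|_t\le2n\delta\|f^c\|_t.\tag{4.2}$$

In particular, $f\mapsto f^c$ is injective on $W_c$.

Fix a basis of each nonzero $W_c$, and apply Theorem 3.5 to its components $f^c$. To have an equation of order $n$, repeat the largest exponent of the cluster; this only appends zero rows to $Y$. Discard the integers within distance $d$ of $t_0$, of $t_1$, or of one of the resulting sets $\mathcal E$. At most $Pd$ integers are discarded.

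Take a remaining integer, and translate it to $0$. By a triangular change of each basis, make the components $f^c$ orthonormal for $\|\cdot\|_0$. Such a change preserves the conclusions of Theorem 3.5.

*Step 2: A single cluster.* Let $F_j$ and $K_j$ be the Wronskian and Casoratian of the first $j$ components $f^c$. By Theorem 3.5, $|w_j'/w_j-\omega_{c,j}|\le P_1/d$ on $|z|\le3R$. The constants $\omega_{c,j}$ lie in the interval spanned by the exponents of $c$.

We use the classical reduction behind Pólya's mean value theorem [7]:

$$\det[f_a(x_b)]_{a,b=1}^j=\prod_bf_1(x_b)\int_{x_1}^{x_2}\!\!\cdots\!\int_{x_{j-1}}^{x_j}\det\big[(f_{a+1}/f_1)'(\xi_b)\big]_{a,b=1}^{j-1}\,d\xi .$$

The functions $(f_{a+1}/f_1)'$ have the Wronskian quotients $w_{a+1}/w_1$. With $w_0=1$, iteration gives

$$K_j(z)=\int\prod_{l=1}^j\prod_{b=1}^{j-l+1}\frac{w_l}{w_{l-1}}(z+\xi_{l,b})\,d\xi,$$

where $\xi_{1,b}=b-1$ and the other variables satisfy $\xi_{l,b}\le\xi_{l+1,b}\le\xi_{l,b+1}$. The domain has volume $1$, as the case $f_a(z)=z^{a-1}/(a-1)!$ shows.

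The integrand is the product of $F_j(z)$, a positive function of $\xi$ alone, and a factor $1+O(n^3P_1/d)$. Hence, for $|z|\le2R$,

$$K_j(z)=\kappa_jF_j(z)\big(1+O(n^3P_1/d)\big),\qquad\kappa_j\ge e^{\binom j2\nu^c-n^4}.\tag{4.3}$$

Theorem 3.5(2) gives $|F_j(0)|\ge e^{-P_1}r^{-n^2}$. Together with (4.3) and Theorem 3.5(1), this shows that the Casoratian of the first $j$ functions $e^{-\nu^cz}f^c(z)$ has modulus at least $(\gamma/2)^P$ on $|z|\le2R$.

*Step 3: Restoring the other components.* For each basis element $f$ of $W_c$ put

$$\tilde f(z)=s_c^{\,z}\big(f^c(z)+e^{\nu^cz}\chi(z)\big),\qquad(-1)^z=e^{\pi z\sqrt{-1}}.$$

Here $\chi$ is the polynomial of degree at most $p$ for which $\tilde f=f$ at $0,1,\dots,p$. By (4.2) and Lagrange's formula, $|\chi|\le(2/\gamma)^P\delta$ on $|z|\le3R$. By (4.1), $|e^{-\nu^cz}f^c(z)|\le e^P$ there.

In view of the lower bound in Step 2, adding these polynomials changes the Casoratians within a cluster by a relative amount of at most $(2/\gamma)^P\delta$. For large $c_2$, both this quantity and $n^3P_1/d$ are smaller than any prescribed absolute multiple of $\gamma$.

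*Step 4: Joining the clusters.* For $\mathbf j=(j_c)$ with $0\le j_c\le p_c$, let $K_{\mathbf j}$ be the Casoratian formed from the first $j_c$ functions $\tilde f$ of every cluster. For $j_c<p_c$ define

$$h_{\mathbf j,c}=\frac{K_{\mathbf j+e_c}}{K_{\mathbf j}},\qquad b_{\mathbf j,c}(z)=\frac{h_{\mathbf j,c}(z+1)}{h_{\mathbf j,c}(z)}.$$

Put $l=\sum_c j_c$, $R_l=R-10nl/\gamma$, and $\eta_l=(1+1/n)^l\gamma/100\le\gamma/30$. We claim that $K_{\mathbf j}$ and $K_{\mathbf j+e_c}$ have no zeros in $|z|\le R_l+1$, and that

$$b_{\mathbf j,c}(z)=s_c\exp\big(\omega_{c,j_c+1}+\epsilon_{\mathbf j,c}(z)\big),\qquad|\epsilon_{\mathbf j,c}(z)|\le\eta_l\quad(|z|\le R_l).\tag{4.4}$$

If $\mathbf j$ is a multiple of $e_c$, this follows from Steps 2 and 3. Otherwise write $\mathbf j=\mathbf j'+e_{c'}$ with $c'\ne c$, and use induction on $l$. The Desnanot–Jacobi identity gives

$$h_{\mathbf j,c}=\pm(b_{\mathbf j',c}-b_{\mathbf j',c'})\,h_{\mathbf j',c}.$$

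Let $\beta$ and $\beta'$ be the constants that approximate these two $b$'s according to (4.4). They belong to different clusters, so $|\beta-\beta'|\ge(\gamma/2)\max\{|\beta|,|\beta'|\}$. Consequently

$$b_{\mathbf j',c}-b_{\mathbf j',c'}=(\beta-\beta')e^{\phi}\qquad(|z|\le R_{l-1}),$$

with $\phi$ analytic and $|\phi|\le5\eta_{l-1}/\gamma$. Thus $h_{\mathbf j,c}$ has no zeros there, and

$$\epsilon_{\mathbf j,c}(z)=\epsilon_{\mathbf j',c}(z)+\phi(z+1)-\phi(z).$$

For $|z|\le R_l$, Cauchy's estimate bounds the last difference by $5\eta_{l-1}/(10n-\gamma)\le\eta_{l-1}/n$. This proves the claim.

For $\mathbf p=(p_c)$, the quotient $K_{\mathbf p}(1)/K_{\mathbf p}(0)$ is a product of $p$ numbers $b_{\mathbf j,c}(0)$, of which $p_c$ belong to cluster $c$. They are real, and by (4.4) each has the sign $s_c$. The functions $\tilde f$ agree with elements of $W$ at $0,\dots,p$. Since $K_{\mathbf p}(0)\ne0$, these elements form a basis of $W$. Hence $K(0)\neq0$, and $K(1)/K(0)$ has the sign $s(0)$. ∎

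## 5. CONVERGENCE OF THE MDR ALGORITHM

Angles are now converted into sign changes of a random function. This is a discrete form of Crofton's formula; compare Edelman and Kostlan [4].

**LEMMA 5.1.** *Let $C$ be a real upper Hessenberg matrix of order $n$ with real nonzero eigenvalues and sign gap at least $\gamma\in(0,1]$. Then*

$$\sum_{i\ge0}\angle(C^iE_p,C^{i+1}E_p)\le P\gamma^{-1}\log(2/\gamma).$$

*Proof.* If $C$ is reduced, the angles are zero or equal those of one unreduced diagonal block. So we may assume that $C$ is unreduced. Then $C^iE_p$ is spanned by $C^ie_1,\dots,C^{i+p-1}e_1$.

Let $G$ be a $p\times n$ matrix with independent standard normal entries. Since $e_1$ is cyclic, the components of the sequence $GC^ie_1$ almost surely span a $p$-dimensional subspace $W\subset U$. Their Casoratian is

$$K(i)=\det\big(G\,[C^ie_1,\dots,C^{i+p-1}e_1]\big).$$

Let $\theta$ be the angle between $C^iE_p$ and $C^{i+1}E_p$. These spaces share $p-1$ dimensions, so they have orthonormal bases $[Q,x]$ and $[Q,x']$ with $|x^Tx'|=\cos\theta$. Given $GQ$, the variables $K(i)$ and $K(i+1)$ are centered and jointly normal with correlation $\pm\cos\theta$. Hence

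$$\Pr\{s\,K(i)K(i+1)\le0\}\ge\theta/\pi\qquad\text{for either fixed sign } s.\tag{5.1}$$

The sign $s(i)$ in Theorem 4.1 depends on $G$. We show next that it rarely differs from a fixed sign.

Let $N$ be the norm of a nonzero vector-valued multilinear function of the rows of $G$, and put $\bar N=(\mathbb EN^2)^{1/2}$. For a nonzero linear map $T$ and a standard normal vector $g$, concavity of the logarithm gives

$$\mathbb E\log\|Tg\|\ge\log\|T\|_F+\mathbb E\log|g_1|\ge\log\|T\|_F-1,$$

where $\|T\|_F$ is the Frobenius norm. Applying this row by row yields $\mathbb E\log(N/\bar N)\ge-p$. Since $\mathbb E\log^+(N/\bar N)\le1$, we obtain

$$\mathbb E|\log(N/\bar N)|\le p+2.\tag{5.2}$$

Fix a cut $m$ and a time $t$. Form the matrix with columns $v(f,t)$ for the $p$ random sequences $f$. Let $N_a$ be the norm of the vector of those of its minors that have $a_m(S)=a$. Each $N_a$ vanishes identically or is almost surely positive. By (3.5), the set of $j$ with $\sigma_{m,j}=0$ and the set of $j$ with $\sigma_{m,j}=\infty$ are therefore almost surely constant.

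For each remaining $j$, compare the coefficients on the right of (3.5) with their largest terms. This shows that $N_j/N_{j-1}$ is within a factor $2^{n/2}$ of $\sigma_{m,j}(t)$. By (5.2), there is a nonrandom number $y(t)$ with

$$\mathbb E|\log\sigma_{m,j}(t)-y(t)|\le5n.$$

Let $\tau$ be the corresponding switching time, and let $\tau^*$ be a median of $\tau$. Then $0$ is a median of $\log\sigma_{m,j}(\tau^*)$. Thus $|y(\tau^*)|\le10n$, and $\mathbb E|\log\sigma_{m,j}(\tau^*)|\le15n$. The growth rate $\gamma/2$ now gives

$$\mathbb E|\tau-\tau^*|\le30n/\gamma.$$

Define nonrandom signs $s^*(i)$ in the same way as $s(i)$, with each switching time replaced by its median. The two signs can differ only if $i$ lies between some $\tau$ and its $\tau^*$, endpoints included. By Theorem 4.1, the expected number of $i\ge0$ with $s^*(i)K(i)K(i+1)\le0$ is therefore at most $P\gamma^{-1}\log(2/\gamma)$. Summing (5.1) proves the lemma. ∎

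**THEOREM 5.2** (Uniform convergence of the MDR algorithm). *Let $A$ and $D$ be as in (1.1), with $0\le k\le n$. Suppose that $\alpha_1,\dots,\alpha_k$ and $\lambda_{k+1},\dots,\lambda_n$ are real and nonzero, and that $\gamma>0$. Put*

$$\Theta=\sum_{i\ge1}\sum_{p=1}^{n-1}\theta_p^{(i)}.$$

*There is an absolute constant $c$ for which the following hold.*

(1) *If $A$ is upper Hessenberg, then $\Theta\le n^c\gamma^{-1}\log(2/\gamma)$.*

(2) *If $A$ is arbitrary and $\gamma_*>0$, then $\Theta\le2^{cn}\gamma_*^{-1}\log(2/\gamma_*)$.*

(3) *For arbitrary $A$, even if $\gamma_*=0$, there are diagonal sign matrices $J_i$ such that $M_1\cdots M_iJ_i$ converges to a nonsingular matrix $X$. The matrix $X^TAX$ is upper triangular, and $D_i\to X^TDX$. The entries $a_{ss}^{(i)}$, $s\le k$, and the quotients $a_{ss}^{(i)}/d_s^{(i)}$, $s>k$, converge to the $\alpha$'s and the $\lambda$'s, respectively, in some order.*

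*Proof.* (1) Apply Lemmas 2.1 and 5.1 to the two blocks of $C$, and sum over $p$.

(2) It suffices to treat one block, which we again call $C$. Its $p$th compound matrix has order less than $2^n$. The eigenvalues of the compound are real and nonzero, with sign gap at least $\gamma_*$. Reduce the compound to Hessenberg form by an orthogonal similarity that fixes its first basis vector $e_1\wedge\dots\wedge e_p$.

Lemma 5.1, applied to one-dimensional subspaces, bounds the sum of the angles between the successive lines spanned by $C^ie_1\wedge\dots\wedge C^ie_p$. The cosine of such an angle is the product of the cosines of the principal angles between $C^iE_p$ and $C^{i+1}E_p$. The angle is therefore at least $\theta_p^{(i+1)}$, and (2) follows.

(3) Consider again one block $C$. The matrices $C_1^2$ and $C_2^2$ have positive eigenvalues. Up to signs, their QR iterates are the $C_i^2$ with odd and even $i$, respectively. By (2) and (2.2), the strictly lower parts of the $C_i^2$ have summable norms.

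No two eigenvalues of $C$ add up to zero, so Hermite interpolation gives a polynomial $\chi$ with $C=\chi(C^2)$. Then $C_i=\chi(C_i^2)$ for all $i$. The map $\chi$ preserves triangular matrices and is Lipschitz on bounded sets. Hence the strictly lower parts of the $C_i$ have summable norms too.

The entries of $\tilde D_i$ stay between the extreme entries of $\tilde D_1$. Thus the norms $\delta_i$ of the strictly lower parts of the $A_i$ are summable, and the diagonal blocks of the $A_i$ are bounded. Since $\det C_i$ is a nonzero constant, the diagonal entries of $A_i$ are eventually bounded away from zero.

By (2.1), each elementary factor of $M_i$ is then a sign matrix plus $O(\delta_i)$. Hence $M_i=S_i+O(\delta_i)$ for a sign matrix $S_i$. Put $J_0=I$ and $J_i=S_1\cdots S_i$. The matrices $J_{i-1}M_iJ_i=I+O(\delta_i)$ are nonsingular, so their product converges to a nonsingular limit $X$. Its partial products are $M_1\cdots M_iJ_i$. Therefore $J_iA_{i+1}J_i\to X^TAX$ and $D_{i+1}\to X^TDX$, and the remaining assertions follow. ∎

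**REMARK 5.2.**

(1) At most $\Theta/\varepsilon$ steps have $\max_p\theta_p^{(i)}>\varepsilon$. At every other step, deleting the subdiagonal entries changes each column of $C_i$ by at most $\varepsilon$ times its norm, by (2.2). In particular, this happens within the first $\lfloor\Theta/\varepsilon\rfloor+1$ iterates.

(2) The exceptional steps need not come first. A nearly triangular matrix whose diagonal is out of order may remain nearly triangular for a long time before it is reordered.

(3) Convergence to triangular form without the conditions on minors belongs to the classical QR theory [6, 11]. Part (3) adds that the MDR transformations themselves converge and do not degenerate. The main new assertions are the uniform bounds.

## 6. EXAMPLES

In all examples $D=I$, so that $C=A$.

**EXAMPLE 1** (Dependence on $\gamma$ and $\varepsilon$). Let $A$ be symmetric of order $2$, with eigenvectors $(1,\pm1)^T$ and eigenvalues $1$ and $-e^{-\gamma}$, where $0<\gamma\le1$. Then

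$$\theta_1^{(i+1)}=\arctan e^{-\gamma i}+\arctan e^{-\gamma(i+1)}\ge\frac\pi4e^{-\gamma i},$$

so $\Theta\ge\pi/(4\gamma)$. Thus the factor $\gamma^{-1}$ in Theorem 5.2(1) is necessary.

With the eigenvalues $1$ and $e^{-h}$ instead, the angles are differences of successive arctangents. They exceed $h/4$ during the first $\lfloor1/h\rfloor$ steps. So the factor $1/\varepsilon$ in the number of exceptional steps is also necessary.

The other two examples use a common construction. Let $X$ be $p\times n$ and $Y$ be $n\times p$, both of rank $p$. Complete $X$ by rows $X'$ to a nonsingular matrix, and put

$$T_\delta=\begin{bmatrix}X\\ \delta X'\end{bmatrix},\qquad V_\delta(M)=\operatorname{range}(T_\delta MY)$$

for nonsingular $M$ and $\delta>0$. If $\det XMY\ne0$, then $V_\delta(M)\to E_p$ as $\delta\to0$. If $\det XM'Y=0$, then $V_\delta(M')$ contains a nonzero vector orthogonal to $E_p$. For such a pair,

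$$\angle\big(V_\delta(M),V_\delta(M')\big)\to\pi/2.\tag{6.1}$$

Choose an orthogonal $Q$ with $QE_p=V_\delta(I)$. By (2.3), the matrix $A=Q^TT_\delta MT_\delta^{-1}Q$ has

$$\theta_p^{(i+1)}=\angle\big(V_\delta(M^i),V_\delta(M^{i+1})\big).\tag{6.2}$$

**EXAMPLE 2** (The condition $\gamma_*>0$ is necessary for full matrices). Let $\mu_1,\dots,\mu_n$ be real and nonzero, with $\gamma_*=0$. After common factors are cancelled, there are disjoint index sets $\{s_1,\dots,s_p\}$ and $\{t_1,\dots,t_p\}$ with

$$\mu:=\prod_l\mu_{s_l}=-\prod_l\mu_{t_l}.$$

Take $M=\operatorname{diag}(\mu_j)$. Let $Y$ have the columns $e_{s_l}+e_{t_l}$, and let $X$ have the rows $(e_{s_l}+e_{t_{l+1}})^T$, where $t_{p+1}=t_1$. Then

$$\det XM^iY=\mu^i+(-1)^{p-1}(-\mu)^i,$$

which vanishes for exactly one parity of $i$. By (6.1) and (6.2), any prescribed number of the angles $\theta_p^{(i)}$ exceed $1$ once $\delta$ is small.

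Together with Theorem 5.2(2), this shows that $\Theta$ is bounded on the real matrices with given real nonzero eigenvalues if and only if $\gamma_*>0$. For the eigenvalues $6,-3,2,1$ we have $6\cdot1=-(-3)\cdot2$, so $\gamma_*=0$, whereas $\gamma=\log(3/2)$. A small perturbation of the eigenvectors makes these examples satisfy all hypotheses of [2, Theorem 4.3].

**EXAMPLE 3** (No polynomial bound for full matrices with positive eigenvalues). We use the following theorem of Carstensen [3]; see also [5, Theorem 1 and its proof]. For every large $v$ there is an acyclic directed graph with $v$ vertices, a source, a sink, and edge costs $a_e+b_e\tau$, with this property: there are $L=v^{\Omega(\log v)}$ parameter values $\tau_1<\dots<\tau_L$ at which the shortest paths from source to sink are unique and pairwise different. After a translation of the parameter we may assume $\tau_1\ge0$.

Give the edges independent random signs $s_e$. Two different paths have opposite sign products with probability $1/2$. We can therefore fix the signs so that at least $(L-1)/2$ consecutive pairs of the shortest paths have opposite products. For large $R$, the function

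$$f(t)=\sum_{\text{paths}}\ \prod_{e\text{ in the path}}s_e\,e^{-Ra_e-b_et}$$

has at $t=R\tau_l$ the sign of the $l$th shortest path. Hence it has at least $(L-1)/2$ positive zeros.

Let $N(t)$ be the adjacency matrix with these exponential edge weights. Then $f(t)$ is an entry of $(I-N(t))^{-1}$, and $\det(I-N(t))=1$. So, up to sign, $f$ is a minor of $I-N(t)$ of order $p=v-1$. Writing each nonzero entry of that submatrix as a term of rank one gives

$$f(t)=\pm\det Xe^{t\Lambda}Y,$$

with $\Lambda$ real and diagonal of order at most $v^2$. The matrices $X$ and $Y$ have rank $p$ because $f\not\equiv0$.

Choose nonzeros of $f$ between its zeros. By (6.1), for small $\delta$ the spaces $V_\delta(e^{t\Lambda})$ at successive chosen points make angles greater than $1$. This remains true when the points are rounded to multiples of a sufficiently small $h>0$. With $M=e^{h\Lambda}$, (6.2) and the triangle inequality give $\Theta\ge(L-1)/2$.

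Padding with an identity block gives, for every large $n$, a matrix of order $n$ with positive eigenvalues and

$$\Theta\ge n^{c'\log n},$$

where $c'>0$ is absolute. The worst case for full matrices with positive eigenvalues thus lies between $n^{c'\log n}$ and $2^{cn}$. We have not determined its exact order.
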